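\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{bm,cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\def\C{\mathbb{C}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\T{\mathsf{T}} \def\HH{\mathsf{H}} \def\F{\mathsf{F}}
\def\va{\bm a} \def\vb{\bm b} \def\vc{\bm c} \def\ve{\bm e} \def\vf{\bm f}
\def\vg{\bm g} \def\vh{\bm h} \def\vu{\bm u} \def\vv{\bm v} \def\vw{\bm w}
\def\vx{\bm x} \def\vy{\bm y} \def\vz{\bm z} \def\vl{\bm\lambda}
\def\mA{\bm A} \def\mB{\bm B} \def\mD{\bm D} \def\mG{\bm G} \def\mI{\bm I}
\def\mJ{\bm J} \def\mM{\bm M} \def\mN{\bm N} \def\mU{\bm U} \def\mV{\bm V}
\def\mW{\bm W} \def\mX{\bm X} \def\mY{\bm Y} \def\mZ{\bm Z}
\def\calA{\mathcal A} \def\calC{\mathcal C} \def\calE{\mathcal E}
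\def\calL{\mathcal L} \def\calR{\mathcal R} \def\calT{\mathcal T}

\begin{document}

\title{Simultaneous Blind Demixing and Super-resolution:\\
Tight Computational Limits via Hypergraph Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many samples an efficient algorithm needs to demix and super-resolve $K$ signals, each made of $r$ point sources and blurred by an unknown function from a random $s$-dimensional subspace. Existing guarantees require at least order $Ksr$ samples, although there are only order $K(s+r)$ unknowns. At any fixed signal-to-noise ratio, for spectrally flat signals and up to logarithms, exhaustive search succeeds with $K(s+r)$ samples, and a polynomial-time method succeeds with $K(s+r)+\min\{K^2s,Kr\sqrt s\}$ samples. Our main result is that, under the partite hypergraph planted clique conjecture, no polynomial-time algorithm can lower the second term by a polynomial factor. Under the same conjecture, the barrier also holds on noiseless data for every convex program that applies an efficiently computable norm to each lifted matrix.
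\end{abstract}

\section{Introduction}
In simultaneous blind demixing and super-resolution, a receiver observes low-frequency samples of a sum of $K$ spike trains, each convolved with its own unknown point spread function. It must find both the spikes and the point spread functions. The case $K=1$ is blind super-resolution \cite{chi,yang,vhl}. Larger $K$ is needed for joint radar-communications \cite{vargas} and multi-user message recovery \cite{daei}.

The problem becomes well posed once each point spread function is confined to a known subspace of dimension $s$. With $r$ spikes per user, there are then order $K(s+r)$ unknowns. After lifting, each user is described by a matrix that has rank one and is also spectrally sparse.

The available guarantees use only the second of these two structures. Wang et al.\ \cite{wang} proposed the multiple vectorized Hankel lift (MVHL) and stated that it is exact with order $Ksr\log(sn)$ samples. Daei et al.\ \cite{daei} obtained order $Ksr$, up to logarithms, for atomic norm minimization. The gradient methods of \cite{chen,xiang} are analyzed at order $K^2s^2r^2$. A product of the dimensions also appears when the spikes lie on a grid \cite{flinth}. Additive bounds are known when both factors lie in known subspaces \cite{jks}, and for one user with random dictionaries under further conditions on the signals \cite{lee}. On the negative side, Oymak et al.\ \cite{oymak} showed that combining the norms of two structures does essentially no better than using one of them. Their result leaves open whether another norm, or another kind of algorithm, can reach $K(s+r)$.

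In this paper we show that, assuming a standard conjecture on planted cliques in hypergraphs, the sample complexity of efficient and stable recovery is
\begin{align}\label{eq:Nstar}
n_\star=K(s+r)+\min\{K^2s,\;Kr\sqrt s\}
\end{align}
up to a factor $n^{o(1)}$. For example, if $K=s=r$, then $K^2$ samples suffice in principle, $K^{5/2}$ are necessary and sufficient in polynomial time, and the earlier guarantees ask for at least $K^3$. To our knowledge, this is the first reduction-based lower bound for the problem.

Reductions from planted clique to statistical problems were developed in \cite{br,mawu,bbh}, and the hypergraph version was used in \cite{zhangxia}. The closest work is that of Brennan and Bresler \cite{bb}. They formulated the partite conjecture that we assume, and they produced isotropic designs for mixtures of sparse regressions by cancelling a positive covariance spike with a negative one. We use that idea too. The new difficulty is that our spike changes from sample to sample, in a way that depends on the hidden signal. We overcome it by letting a small group of users carry complementary sequences \cite{tseng}, generated by a paraunitary matrix \cite{vaid} whose delays are the hidden vertices.

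\section{Problem formulation and proposed method}
\subsection{Problem Formulation}
Let $\va_\tau=(e^{-\imath2\pi j\tau})_{j=0}^{n-1}$. User $k$ has a spike train and a point spread function with Fourier samples
\begin{align*}
\vx_k=\sum_{\ell=1}^{r_k}d_{k,\ell}\,\va_{\tau_{k,\ell}}\quad(r_k\le r),\qquad \vg_k=\mB_k\vh_k .
\end{align*}
The matrix $\mB_k\in\C^{n\times s}$ is known and has rows $\vb_{k,j}^\HH$. We observe
\begin{align}\label{eq:model}
\vy[j]=\sum_{k=1}^K\vx_k[j]\,\vg_k[j]+\sigma\vw[j],\qquad j=0,\dots,n-1 .
\end{align}
Put $\mX_k^\natural=\vh_k\vx_k^\T$ and $\calA_k(\mX)[j]=\vb_{k,j}^\HH\mX\ve_j$, so that $\vy=\sum_k\calA_k(\mX^\natural_k)+\sigma\vw$. For users of unit power, the signal-to-noise ratio (SNR) is $K/\sigma^2$.

When $\sigma=0$, each norm $\calR$ on $\C^{s\times n}$ gives a convex program
\begin{align}\label{eq:convex}
\min_{\{\mX_k\}}\ \sum_{k=1}^K\calR(\mX_k)\quad\text{s.t.}\quad\sum_{k=1}^K\calA_k(\mX_k)=\vy .
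\end{align}
The norm may depend on the dimensions, but not on the data. We call it \emph{tractable} if it is within a factor $2^{\mathrm{poly}(n)}$ of the Frobenius norm and can be evaluated in time polynomial in $n$ and the number of digits required. The vectorized Hankel nuclear norm, the atomic norm, and their combinations with the ordinary nuclear norm are examples.

An array is called \emph{standard} if its entries are independent $\mathcal{CN}(0,1)$ variables. We count real arithmetic and Gaussian sampling at unit cost. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Proposed Method}
A reduction has to produce data obeying \eqref{eq:model} without knowing the signals. Our method draws the measurements first and then builds subspaces that explain them.

Let $\mW_j$ be an $m\times m$ unitary matrix, let $\vz_j,\bm\xi_j\in\C^m$ be independent and standard, and let $0<\theta<1$. Set
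\begin{align}\label{eq:rot}
\tilde\vg_j=\theta\mW_j^\HH\vz_j+\sqrt{1-\theta^2}\,\bm\xi_j,\qquad
\tilde\vw_j=\sqrt{1-\theta^2}\,\vz_j-\theta\mW_j\bm\xi_j .
\end{align}
This change of variables is unitary. Hence $\tilde\vg_j$ and $\tilde\vw_j$ are again independent and standard, and
\begin{align}\label{eq:inv}
\vz_j=\theta\mW_j\tilde\vg_j+\sqrt{1-\theta^2}\,\tilde\vw_j .
\end{align}
The first coordinate of \eqref{eq:inv} is a sample from \eqref{eq:model} with $m$ users, whose signals form the first row of $\mW_j$.

We will choose $\mW_j$ to be unitary for every $j$, spectrally sparse as a function of $j$, and linear in the indicator tensor of a planted clique. The last property lets us write $\mW_j^\HH\vz_j$ into a hidden direction of each subspace using only the hypergraph.

\section{Main results}
We first list our assumptions.

\begin{assumption}\label{as:B}
The matrices $\mB_k$ and the vector $\vw$ are standard, mutually independent, and independent of the signals.
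\end{assumption}
\begin{remark}
After a truncation and rescaling of negligible total variation, this ensemble satisfies the isotropy and boundedness conditions of \cite{wang} with $\mu_0=O(\log n)$.
\end{remark}

\begin{assumption}\label{as:x}
For some $\mu\ge1$ and every $k$, one has $\|\vh_k\|_2=1$, $\sum_\ell|d_{k,\ell}|^2\ge1$ and $\|\vx_k\|_\infty^2\le\mu$. The locations of any one user are at wrap-around distance at least $2/n$ from each other.
\end{assumption}
\begin{remark}
Users of comparable power with random phases have $\mu=O(\log n)$ with high probability. Some flatness is needed to improve on $Ksr$: if every user sends the same comb of $r$ equal, equally spaced spikes and $r$ divides $n$, then only $n/r$ samples contain any signal.
\end{remark}

\begin{assumption}[Partite hypergraph planted clique conjecture]\label{as:hpc}
Fix any integer $t\ge3$ and any $\delta>0$. Divide $N$ vertices into at most $N^{1/2-\delta}$ known parts of equal size. In the null model, each $t$-subset is a hyperedge independently with probability $1/2$. In the planted model, one also chooses a uniformly random vertex in each part and adds all $t$-subsets of the chosen vertices. For every randomized polynomial-time test with polynomial advice, the difference between the two acceptance probabilities tends to zero as $N\to\infty$.
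\end{assumption}
\begin{remark}
This is the $k$-HPC conjecture of \cite{bb}, stated for nonuniform tests and only for cliques polynomially smaller than $\sqrt N$. It is unproved, and it is not known to follow from the conjecture for ordinary graphs.
\end{remark}

The three theorems below are proved in Section~\ref{sec:proofs}. In the first two, $\epsilon\in(0,1/2]$ is fixed, $n\to\infty$, and
\begin{align}\label{eq:range}
n^\epsilon\le K,s,r\le n .
\end{align}
A signal distribution is \emph{admissible} if $\|\vx_k\|_2^2=n$ for all $k$ and Assumption~\ref{as:x} holds with $\mu=12\log n$ with probability $1-o(1)$.

\begin{theorem}[All efficient algorithms]\label{thm:hard}
Suppose that Assumptions~\ref{as:B} and~\ref{as:hpc} hold and that
\begin{align}\label{eq:below}
n^{1+\epsilon}\le\min\{\sigma^4s,\ \sigma^2r\sqrt s\}.
\end{align}
There is an admissible distribution such that every randomized polynomial-time algorithm that maps $(\vy,\{\mB_k\})$ to unit vectors $\hat\vh_k\in\C^s$ and $\hat\vx_k\in\C^n$ satisfies
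\begin{align}\label{eq:fail}
\frac1K\sum_{k=1}^K\P\Big[\max\Big\{|\hat\vh_k^\HH\vh_k|^2,\ \frac{|\hat\vx_k^\HH\vx_k|^2}{n}\Big\}\ge n^{-\epsilon/4}\Big]\longrightarrow0 .
\end{align}
\end{theorem}

\begin{theorem}[All tractable norms, without noise]\label{thm:convex}
Suppose that Assumptions~\ref{as:B} and~\ref{as:hpc} hold, that $\sigma=0$, and that $n^{1+\epsilon}\le\min\{K^2s,Kr\sqrt s\}$. There is an admissible distribution such that, for every tractable norm $\calR$, with probability $1-o(1)$ the optimal value of \eqref{eq:convex} is at most $n^{-\epsilon/20}\sum_k\calR(\mX_k^\natural)$. In particular, $\{\mX_k^\natural\}$ is not a minimizer.
\end{theorem}

The upper bound is unconditional. It uses a fixed diagonal taper $\bm\Phi$ whose entries lie in $[0,1]$ and exceed $0.99$ on the central three quarters of the samples.

\begin{theorem}[Matching estimators]\label{thm:alg}
Suppose that Assumptions~\ref{as:B} and~\ref{as:x} hold and that $\sigma\ge n^{-10}$. Put $\Lambda=K+\sigma^2$. If $n\ge C\mu^2\Lambda(s+r)\log^7n$, there is an estimator that returns unit vectors $\hat\vh_k$ and vectors $\hat\vx_k$ such that, with probability at least $1-n^{-10}$, for all $k$,
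\begin{align}\label{eq:rate}
1-|\hat\vh_k^\HH\vh_k|^2\le\frac{\|\hat\vh_k\hat\vx_k^\T-\mX_k^\natural\bm\Phi\|_\F^2}{\|\mX_k^\natural\bm\Phi\|_\F^2}\le\frac{C\mu\sigma^2(s+r)\log^4n}{n}.
\end{align}
If also $n\ge C\mu^2\min\{\Lambda^2s,\Lambda r\sqrt s\}\log^7n$, the estimator can be chosen to run in polynomial time.
\end{theorem}

\begin{remark}
At a fixed SNR one has $\sigma^2\asymp\Lambda\asymp K$. Theorems~\ref{thm:hard} and~\ref{thm:alg} then meet at the second term of \eqref{eq:Nstar}, while the first term counts the unknowns. Condition \eqref{eq:range} excludes nothing in the gap, since it follows from $K(s+r)\le n$ and $n^{1+\epsilon}\le\min\{K^2s,Kr\sqrt s\}$. In that range, Theorem~\ref{thm:hard} with $\epsilon/2$ in place of $\epsilon$ applies even at the growing SNR $n^{\epsilon/4}$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:hard} also rules out estimates of $\mX_k^\natural$, tapered or not. If $\|\hat\mX-\mX_k^\natural\|_\F^2\le(1-c)\|\mX_k^\natural\|_\F^2$, then $\|\vh_k^\HH\hat\mX\|_2^2\ge c\|\hat\mX\|_\F^2$. A left singular vector of $\hat\mX$, drawn with probability proportional to its squared singular value, then has expected squared overlap at least $c$ with $\vh_k$. The hard signals lie on the Fourier grid, so both lower bounds also hold for on-grid sparse blind demixing.
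\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
In the proofs of the lower bounds, $n$ is sufficiently large and constants may depend on $\epsilon$.

\subsection{Construction of the Hard Signals}\label{sec:signals}
Set
\begin{align*}
\gamma=\epsilon/20,\quad m=\lceil n^\gamma\rceil,\quad q=m\lceil m^\gamma\rceil,\quad p=mq,\quad r_0=\min\{r,\sqrt n\}.
\end{align*}
Let $t_1$ be the largest integer with $m^{t_1}\le r$ and $4p^{t_1}\le n$. Let $t_2$ be the largest integer with $2p^{t_2}\le s$. By \eqref{eq:range}, $1\le t_1,t_2\le1/(2\gamma)$. Since $m^{t_i}\le\sqrt n$,
\begin{align}\label{eq:qm}
(q/m)^{t_i}\le Cn^{\gamma/2},\qquad i=1,2 .
\end{align}
Moreover $m^{2t_i}=p^{t_i}(m/q)^{t_i}$ and $p\le Cn^{2\gamma+\gamma^2}$. The maximality of $t_1$ and $t_2$ therefore gives
\begin{align}\label{eq:sizes}
m^{t_1}\ge r_0\,n^{-3\gamma/2},\qquad m^{t_2}\ge\sqrt s\,n^{-3\gamma/2}.
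\end{align}

A \emph{mode} is a copy of $\{0,\dots,p-1\}$ divided into $m$ parts of size $q$. Write $[v]\in\{1,\dots,m\}$ for the part containing $v$. Take $t_1$ modes, and choose a uniformly random vertex $v_{i,l}$ in part $l$ of mode $i$. Let $\mU$ be the unitary $m\times m$ Fourier matrix, and let $\varsigma_1,\dots,\varsigma_m$ be independent random signs. Define
\begin{align*}
\mD_{i,j}&=\diag\big(e^{-\imath2\pi j\cdot4p^{i-1}v_{i,l}/n}\big)_{l=1}^m,\\
\mW_j&=\mU\diag(\varsigma_1,\dots,\varsigma_m)\,\mD_{1,j}\mU\,\mD_{2,j}\mU\cdots\mD_{t_1,j}\mU .
\end{align*}
Every $\mW_j$ is unitary. A \emph{group} consists of $m$ users with
\begin{align*}
\vx_k[j]=\sqrt m\,\mW_j[1,k],\qquad k=1,\dots,m,
\end{align*}
and with independent, uniformly distributed unit vectors $\vh_k\in\C^s$.

Let $\vc\in\mathbb R^{p^{t_1}}$ be the indicator, normalized to unit length, of the $m^{t_1}$ tuples of chosen vertices.

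\begin{lemma}\label{lem:signals}
There are isometries $\mA_{l,k}:\C^{p^{t_1}}\to\C^n$, which depend on the signs but not on the chosen vertices, such that
\begin{align}\label{eq:linear}
(\mW_j[l,k])_{j=0}^{n-1}=\sqrt{n/m}\,\mA_{l,k}\vc .
\end{align}
Each $\vx_k$ has $m^{t_1}\le r$ spikes of modulus $m^{-t_1/2}$, separated by at least $4/n$, and $\|\vx_k\|_2^2=n$. Furthermore,
\begin{align}\label{eq:moments}
\E|\vx_k[j]|^2=1,\quad\E|\vx_k[j]|^4\le3,\quad\P\big[|\vx_k[j]|^2>12\log n\big]\le4n^{-3}.
\end{align}
\end{lemma}
\begin{proof}
For a tuple $v=(v_1,\dots,v_{t_1})$, put $\tau(v)=\frac4n\sum_ip^{i-1}v_i$. These are distinct multiples of $4/n$ in $[0,1-4/n]$, so the vectors $\va_{\tau(v)}/\sqrt n$ are orthonormal. Let column $v$ of $\mA_{l,k}$ be $\va_{\tau(v)}/\sqrt n$ multiplied by the unimodular number
\begin{align*}
m^{(t_1+1)/2}\,\varsigma_{[v_1]}\,U_{l,[v_1]}U_{[v_1],[v_2]}\cdots U_{[v_{t_1}],k}.
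\end{align*}
Expanding the product that defines $\mW_j$ gives \eqref{eq:linear}. In particular $\vx_k=\sqrt n\,\mA_{1,k}\vc$, which proves the claims about the spikes and the norm.

Given the vertices, $\vx_k[j]=\sum_l\varsigma_l\alpha_l$, where the $|\alpha_l|$ are the moduli of a column of a unitary matrix. Thus $\sum_l|\alpha_l|^2=1$. The moment bounds follow by expansion. The tail bound is Hoeffding's inequality for the real and imaginary parts.
\end{proof}

For Theorem~\ref{thm:hard}, we draw $\lceil K/m\rceil$ independent groups and keep the first $K$ users. For Theorem~\ref{thm:convex}, we draw $K$ independent groups and keep the first user of each. Both distributions are admissible by Lemma~\ref{lem:signals}, since $Kn\le n^2$.

\subsection{From the Hypergraph to Gaussian Observations}
Consider Assumption~\ref{as:hpc} with $t=t_1+2t_2$ and with $tm$ parts of size $q$. Then $N=tp$ and $tm\le N^{1/2-\gamma/5}$, and $n$ is polynomial in $N$. The order $t$ takes boundedly many values. Hence a polynomial-time test with advantage bounded away from zero for infinitely many $n$ contradicts the assumption: one passes to a subsequence with constant $t$ and gives the parameters as advice.

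Arrange the parts into $t$ modes. The first $t_1$ modes define $\vc$ as above. The next $t_2$ modes and the last $t_2$ modes define normalized indicators $\vu$ and $\vu'$ in the same way. Put
\begin{align*}
\calT=\frac{m^{t/2}}{\sqrt2\log n}\,\vc\otimes\vu\otimes\vu'
\end{align*}
in the planted model, and $\calT=0$ in the null model.

\begin{lemma}\label{lem:sim}
Let $\calL$ be a linear map of polynomial size with $\|\calL\|\le1$, chosen independently of the hypergraph. In polynomial time one can generate $\calL(\calT)+\mG$ up to total variation $o(1)$, where $\mG$ is standard and independent of the clique and of the choice of $\calL$.
\end{lemma}
\begin{proof}
The first step is the rejection kernel of \cite{mawu,bbh}. Let $b=1/\log n$. Given an input bit, draw $z\sim\mathcal N(0,1)$ and a bit that equals $1$ with probability $\min\{1,\frac12e^{bz-b^2/2}\}$. Repeat until this bit equals the input, at most $n$ times, and output the last $z$. The minimum equals its second argument unless $z>\log2\cdot\log n$. So, up to total variation $n^{-\omega(1)}$, the input $1$ is mapped to $\mathcal N(b,1)$ and a fair bit is mapped to $\mathcal N(0,1)$.

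Apply this to the $p^t\le n^3$ possible hyperedges with one vertex in each mode. Add $\imath$ times an independent array of $\mathcal N(0,1)$ variables, and divide by $\sqrt2$. The result is $\calT+\mG_0$ with $\mG_0$ standard, up to total variation $o(1)$. Finally, output
\begin{align*}
\calL(\calT+\mG_0)+(\mathcal I-\calL\calL^*)^{1/2}\mG_1
\end{align*}
with a fresh standard $\mG_1$.
\end{proof}

Say that an array has \emph{cost at most} $\pi$ if, for every choice of the clique, it equals $\calL(\calT)$ for one known linear map $\calL$ with $\|\calL\|\le\pi$. Costs obey the triangle inequality, and squared costs add when arrays are stacked.

Place $\vu$ and $\vu'$ on disjoint sets of coordinates of $\C^s$, which is possible because $2p^{t_2}\le s$. Define
\begin{align*}
\vh=\frac{\vu+\vu'}{\sqrt2},\qquad\vh_-=\frac{\vu-\vu'}{\sqrt2},\qquad
\mJ=\vu\vu'^\T+\vu'\vu^\T=\vh\vh^\T-\vh_-\vh_-^\T .
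\end{align*}

\begin{lemma}\label{lem:cost}
The matrices $\vc\vh^\T$ and $\mJ$ have costs at most $\pi_1=n^{\gamma/2}m^{-(t_1+t_2)/2}$ and $\pi_2=n^{\gamma/2}m^{-t_2}$, respectively. These satisfy
\begin{align}\label{eq:pi}
\pi_1^2\le\frac{n^{4\gamma}}{r_0\sqrt s},\qquad\pi_2^2\le\frac{n^{4\gamma}}{s}.
\end{align}
\end{lemma}
\begin{proof}
The inner product of $\vu'$ with the normalized all-ones vector of length $p^{t_2}$ is $q^{-t_2/2}$. Contracting the third factor of $\calT$ with that vector is a map of norm one, and it yields
\begin{align*}
\frac{m^{(t_1+t_2)/2}(m/q)^{t_2/2}}{\sqrt2\log n}\,\vc\vu^\T .
\end{align*}
The same holds for $\vc\vu'^\T$. Contracting the first factor yields $m^{t_2}(m/q)^{t_1/2}\vu\vu'^\T/(\sqrt2\log n)$. The costs now follow from \eqref{eq:qm}, and \eqref{eq:pi} follows from \eqref{eq:sizes}.
\end{proof}

\subsection{Construction of the Demixing Instance}
Assume \eqref{eq:below}. It implies
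\begin{align}\label{eq:slack}
\frac{n}{\sigma^2r_0\sqrt s}\le n^{-10\gamma},\qquad\frac{n}{\sigma^4s}\le n^{-20\gamma},\qquad\sigma^2\ge n^{10\gamma}.
\end{align}
Set
\begin{align*}
\theta^2=\frac{m}{m+\sigma^2}=o(1),\qquad\eta=1-\sqrt{1-2\theta^2}\le\frac{2m}{\sigma^2}.
\end{align*}
The reduction generates one group of users in three steps.

\emph{Step 1.} Draw the signs $\varsigma_l$, standard vectors $\vz_j\in\C^m$ for $0\le j<n$, standard matrices $\bm\Xi_k\in\C^{n\times s}$, and Haar unitary matrices $\mV_k\in\C^{s\times s}$ for $k\le m$. Abort unless $\max_j\|\vz_j\|_\infty\le\log n$ and $\max_k\|\bm\Xi_k\|\le3\sqrt n$. An abort has probability $o(1)$.

\emph{Step 2.} Let $\bm\zeta_k[j]=(\mW_j^\HH\vz_j)[k]$, and consider the hidden matrices
\begin{align*}
\mY_0=\frac{\vc\vh^\T}{2\pi_1},\qquad
\mY_k=\sqrt2\,\theta\,\bm\zeta_k\vh^\T-\eta\,\bm\Xi_k\mJ\quad(1\le k\le m).
\end{align*}
Use Lemma~\ref{lem:sim} to generate $\mZ_k=\mY_k+\mG_k$ jointly for $0\le k\le m$.

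\emph{Step 3.} Set $\mZ_0$ aside, and output
\begin{align*}
\mB_k=\frac1{\sqrt2}(\bm\Xi_k+\mZ_k)\mV_k^\HH,\qquad\vy[j]=\frac{\sqrt m}{\theta}\,\vz_j[1].
\end{align*}

Step 2 requires the total cost to be at most one. Since $\vc$ is real, \eqref{eq:linear} gives
\begin{align*}
\bm\zeta_k=\sqrt{n/m}\,\sum_{l=1}^m\diag\big((\vz_j[l])_j\big)\,\overline{\mA_{l,k}}\,\vc .
\end{align*}
So $\bm\zeta_k$ is the image of $\vc$ under a known matrix of norm at most $\sqrt{mn}\log n$. By \eqref{eq:pi} and \eqref{eq:slack}, the squared cost of $(\mY_0,\dots,\mY_m)$ is at most
\begin{align*}
\frac14+Cm\big(\theta^2mn\,\pi_1^2\log^2n+\eta^2n\,\pi_2^2\big)
&\le\frac14+Cm^3n^{4\gamma}\Big(\frac{n\log^2n}{\sigma^2r_0\sqrt s}+\frac n{\sigma^4s}\Big)\\
&\le\frac14+Cn^{-3\gamma}\log^2n<1 .
\end{align*}

\subsection{Validating the Instance and Completing the Proof of Theorem~\ref{thm:hard}}

\begin{lemma}\label{lem:law}
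In the planted model, put $\vh_k=\mV_k\vh$. The joint law of $\vy$ and $(\mB_k,\vh_k,\vx_k)_{k\le m}$ is within total variation $o(1)$ of the law of \eqref{eq:model} for one group under Assumption~\ref{as:B}.
\end{lemma}
\begin{proof}
At a cost of $o(1)$, ignore the abort and the error in Lemma~\ref{lem:sim}. The $\vh_k$ are independent, uniform, and independent of the clique and the signs. So the signals have the right law.

Condition on the clique, the signs and the $\mV_k$. Then
\begin{align*}
\mB_k\mV_k=\theta\bm\zeta_k\vh^\T+\frac1{\sqrt2}\bm\Xi_k(\mI-\eta\mJ)+\frac1{\sqrt2}\mG_k .
\end{align*}
Multiply on the right by $\vh$. Since $\mJ\vh=\vh$ and $\frac12(1-\eta)^2+\frac12=1-\theta^2$, the vectors $\vg_k=\mB_k\vh_k$ satisfy
\begin{align*}
(\vg_k[j])_{k=1}^m=\theta\mW_j^\HH\vz_j+\sqrt{1-\theta^2}\,\bm\xi_j,
\end{align*}
where the $\bm\xi_j$ are independent, standard, and independent of the $\vz_j$. By \eqref{eq:rot} and \eqref{eq:inv}, the $\vg_k$ are independent and standard, and
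\begin{align*}
\vy[j]=\sum_{k=1}^m\vx_k[j]\,\vg_k[j]+\frac{\sqrt{m(1-\theta^2)}}{\theta}\,\vw[j],
\end{align*}
with $\vw$ standard and independent of them. The last coefficient equals $\sigma$.

It remains to examine the restriction of $\mB_k$ to $\vh_k^\perp$. These restrictions are independent of each other, of the $\vg_k$, and of $\vw$. Each is standard, except that its variance in the direction $\mV_k\vh_-$ is $1+\eta'$, where $\eta'=\eta+\eta^2/2$.

Now condition on $\vh_k$ instead of $\mV_k$. The exceptional direction is then uniform on the unit sphere of $\vh_k^\perp$, and we apply the usual second moment argument for spiked models \cite{perry}. Consider two circular Gaussian laws with covariances $\mI+\eta'\vv\vv^\HH$ and $\mI+\eta'\vv'\vv'^\HH$. Direct integration shows that their likelihood ratios against the standard law have inner product $(1-\eta'^2|\vv^\HH\vv'|^2)^{-1}$. For independent uniform $\vv,\vv'$, one has $\E|\vv^\HH\vv'|^{2i}\le i!/(s-1)^i$. So the $\chi^2$-divergence of the restriction from a standard matrix obeys
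\begin{align*}
1+\chi^2=\E\big(1-\eta'^2|\vv^\HH\vv'|^2\big)^{-n}\le\E e^{2n\eta'^2|\vv^\HH\vv'|^2}\le\sum_{i\ge0}\Big(\frac{2n\eta'^2}{s-1}\Big)^i .
\end{align*}
By \eqref{eq:slack}, $n\eta'^2/s\le Cn^{-18\gamma}$. Summing over the $m$ users, the total variation is at most $Cmn^{-9\gamma}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that, for some algorithm, the left side of \eqref{eq:fail} is at least $c_0>0$ for infinitely many $n$. We build a test for the hypergraph.

Choose one of the $K$ users uniformly at random. Abort if it belongs to an incomplete last group, which has probability at most $m/K=o(1)$. Generate its group by Steps 1--3, and let $k$ be its index in that group. Generate all other users and their subspaces directly, and add their noiseless contributions to $\vy$. Run the algorithm, and put
\begin{align*}
\hat\vu=\mV_k^\HH\hat\vh_k,\qquad\hat\vc=\mA_{1,k}^\HH\hat\vx_k .
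\end{align*}
Both vectors have norm at most one. Accept if there was no abort and some entry of $\mZ_0\hat\vu$ or $\hat\vc^\HH\mZ_0$ exceeds $\log n$ in modulus.

Up to total variation $o(1)$, the matrix $\mG_0$ is independent of $(\hat\vu,\hat\vc)$ in both models. So all entries of $\mG_0\hat\vu$ and $\hat\vc^\HH\mG_0$ are at most $\log n$ in modulus with probability $1-o(1)$. In the null model $\mZ_0=\mG_0$, and the test accepts with probability $o(1)$.

In the planted model, $\vh^\T\hat\vu=\vh_k^\HH\hat\vh_k$ and $\hat\vc^\HH\vc=\hat\vx_k^\HH\vx_k/\sqrt n$. By Lemma~\ref{lem:law}, one of these has squared modulus at least $n^{-\epsilon/4}=n^{-5\gamma}$ with probability at least $c_0-o(1)$. We have
\begin{align*}
\|\mY_0\hat\vu\|_\infty^2=\tfrac14n^{-\gamma}m^{t_2}|\vh^\T\hat\vu|^2,\qquad
\|\hat\vc^\HH\mY_0\|_\infty^2=\tfrac18n^{-\gamma}m^{t_1}|\hat\vc^\HH\vc|^2 .
\end{align*}
By \eqref{eq:range} and \eqref{eq:sizes}, both $m^{t_1}$ and $m^{t_2}$ are at least $n^{17\gamma/2}$. Hence one of the two quantities is at least $n^{5\gamma/2}/8$, and the test accepts with probability at least $c_0-o(1)$. This contradicts Assumption~\ref{as:hpc}.
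\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}
The conjecture will force the ball of a tractable norm to contain matrices that correlate well with pure noise. Such matrices, one for each user, can be combined into a cheap feasible point. The next lemma turns correlation on average into exact feasibility.

\begin{lemma}\label{lem:uniform}
Let $\Psi$ be a seminorm on $\C^{D\times n}$, where $D\le n^2$, with $\Psi(\mZ)\le\kappa\sum_j\|\mZ\ve_j\|_2$. Let $\mG$ be standard, and put $F(\vl)=\Psi(\mG\diag\vl)$. If $\E F(\vl)\ge A\|\vl\|_1$ for all $\vl\in\C^n$, then with probability $1-o(1)$,
\begin{align*}
F(\vl)\ge\Big(\frac{cA}{\log n}-C\kappa\sqrt{\log n}\Big)\|\vl\|_1\quad\text{for all }\vl\in\C^n .
\end{align*}
\end{lemma}
\begin{proof}
Let $\vl'$ and $\vl''$ have disjoint supports, and condition on the columns of $\mG$ in the support of $\vl'$. Then $F(\vl'+\vl'')$ is a $\kappa\|\vl''\|_2$-Lipschitz function of the other columns. Its conditional mean is at least $F(\vl')$ by Jensen's inequality. That mean is also at least $\E F(\vl'')$, because
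\begin{align*}
2F(\vl'')\le F(\vl'+\vl'')+F(\vl'-\vl'')
\end{align*}
and the two terms on the right have the same conditional law.

Call a vector a grid vector if the real and imaginary parts of its entries lie in $n^{-3}\mathbb Z\cap[-1,1]$. At most $n^{C2^i}$ pairs of disjointly supported grid vectors have fewer than $2^{i+1}$ nonzero entries in total. By Gaussian concentration and a union bound, with probability $1-o(1)$, all such pairs satisfy, for all $i\ge0$,
\begin{align}\label{eq:chain}
F(\vl'+\vl'')\ge\max\{F(\vl'),A\|\vl''\|_1\}-C\kappa\,2^{i/2}\|\vl''\|_2\sqrt{\log n}.
\end{align}
We may also assume that every column of $\mG$ has norm at most $2n$.

Let $\|\vl\|_1=1$. Round it toward zero to a grid vector. This changes $F$ by at most $\kappa$ and leaves $\frac12\le\|\vl\|_1\le1$. Sort the coordinates by decreasing modulus, and split them into consecutive blocks $\vl_0,\vl_1,\dots$ of sizes $1,2,4,\dots$. Some block $i_*$ has $\|\vl_{i_*}\|_1\ge c/\log n$.

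Apply \eqref{eq:chain} with $\vl'=\sum_{l<i}\vl_l$ and $\vl''=\vl_i$. Use the second term of the maximum for $i=i_*$, and the first term for $i>i_*$. For $i\ge1$ we have $\|\vl_i\|_\infty\le2^{1-i}\|\vl_{i-1}\|_1$, so $\sum_i2^{i/2}\|\vl_i\|_2\le3$. Adding the inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\mX=\vh_1\vx_1^\T$ be the first user of a group, and let $\mu=12\log n$. Choose $R_0>0$ with $\P[\calR(\mX)\le R_0]\ge0.99$ and $\P[\calR(\mX)\ge R_0]\ge0.01$. Define
\begin{align*}
\calC=\Big\{\mX':\calR(\mX')\le R_0,\ \max_j\|\mX'\ve_j\|_2\le\sqrt\mu\Big\},\qquad
\psi(\mZ)=\max_{\mX'\in\calC}\operatorname{Re}\operatorname{tr}(\mZ^\HH\mX').
\end{align*}
The seminorm $\psi$ can be approximated in polynomial time by the ellipsoid method \cite{gls}, with $R_0$ as advice. Put $\alpha=1/(\sqrt n\,\pi_1)$. The hypothesis gives $Kr_0\sqrt s\ge n^{1+10\gamma}$, so \eqref{eq:pi} yields $K\alpha^2\ge n^{6\gamma}$.

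We claim that, for large $n$ and standard $\mG\in\C^{s\times n}$,
\begin{align}\label{eq:pseudo}
\E\psi(\mG\diag\vl)\ge\alpha\|\vl\|_1/200\quad\text{for all }\vl\in\C^n .
\end{align}
By phase invariance and scaling, take $\vl\ge0$ with $\|\vl\|_1=1$. We can realize $\mX$ as $\mV\vh\,(\sqrt n\mA_{1,1}\vc)^\T$ with $\mV$ Haar unitary, so $\alpha\mX$ has cost at most one. Lemma~\ref{lem:sim} thus produces $\mZ=\alpha\mX+\mG$ in the planted model and $\mZ=\mG$ in the null model.

In the planted model, whenever $\mX\in\calC$,
\begin{align*}
\psi(\mZ\diag\vl)\ge\alpha\sum_j\lambda_j|\vx_1[j]|^2+\operatorname{Re}\operatorname{tr}\big((\mG\diag\vl)^\HH\mX\big).
\end{align*}
By \eqref{eq:moments} and the Paley--Zygmund inequality, the sum over $j$ is at least $1/2$ with probability at least $1/12$. Given $\mX$, the last term is nonnegative with probability at least $1/2$. Therefore $\psi(\mZ\diag\vl)\ge\alpha/2$ with probability at least $\frac12(\frac1{12}-0.01)-o(1)>0.03$.

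Consider the test that computes $\psi(\mZ\diag\vl)$ to within $\alpha/8$ and accepts if the result is at least $3\alpha/8$. If \eqref{eq:pseudo} fails for $\vl$, then by Markov's inequality this test accepts in the null model with probability at most $0.02+o(1)$. With $\vl$ as advice, a failure for infinitely many $n$ would contradict Assumption~\ref{as:hpc}. This proves \eqref{eq:pseudo}.

Now consider the compact convex set $\mathcal Y=\sum_k\calA_k(\calC)\subset\C^n$. Its support function is
\begin{align*}
\max_{\vy'\in\mathcal Y}\operatorname{Re}\vl^\HH\vy'=\sum_{k=1}^K\psi(\mB_k^\HH\diag\vl).
\end{align*}
Lemma~\ref{lem:uniform} applies with $D=Ks$, $\kappa=\sqrt{\mu K}$ and $A=K\alpha/200\ge\sqrt K\,n^{3\gamma}/200$. With probability $1-o(1)$, the support function is thus at least $\sqrt K\,n^{2\gamma}\|\vl\|_1$ for every $\vl$. Hence $\mathcal Y$ contains the $\ell_\infty$ ball of radius $\sqrt K\,n^{2\gamma}$.

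With probability $1-o(1)$ we also have $\|\vy\|_\infty\le\sqrt K\log^2n$. So \eqref{eq:convex} has a feasible point of value at most $KR_0\,n^{-2\gamma}\log^2n$. On the other hand, the users are independent, and so $\sum_k\calR(\mX_k^\natural)\ge KR_0/200$ with probability $1-o(1)$. The ratio of the two values is at most $n^{-\gamma}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
The estimator combines familiar ingredients: diagonal thresholding \cite{jl}, the spectral initialization of phase retrieval \cite{njs}, and alternating updates with sparsity and flatness projections \cite{lee}. Each random event below fails with probability at most $n^{-20}$, and we use at most $n^4$ of them.

\subsubsection{Tapering}
Let $\vf_\omega=(e^{\imath2\pi j\omega/n})_j$ for $\omega\in\mathbb Z/n\mathbb Z$. Call a vector \emph{$l$-sparse} if it is a combination of at most $l$ of the $\vf_\omega$. Write $\langle\vv,\vv'\rangle_n=\vv^\HH\vv'/n$, and write $\|\cdot\|_n$ for the Euclidean or Frobenius norm divided by $\sqrt n$.

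Let $L=\lceil C\log n\rceil$. Let $\varphi$ be the convolution of the indicator of $[\frac1{16},\frac{15}{16}]$ with $v\mapsto\sqrt Le^{-\pi Lv^2}$, and put $\bm\Phi=\diag(\varphi(j/n))$. Then $|\hat\varphi(\xi)|\le e^{-\pi\xi^2/L}$, and Poisson summation gives
\begin{align*}
\sum_{l\in\mathbb Z}\varphi(v+l)e^{-\imath2\pi n\tau(v+l)}=\sum_{\omega\in\mathbb Z}\hat\varphi(\omega+n\tau)e^{\imath2\pi\omega v}.
\end{align*}
For $v\in[0,1]$, the terms with $l\neq0$ and the terms with $|\omega+n\tau|>L$ total $O(e^{-cL})$. So $\bm\Phi\va_\tau$ is entrywise within $O(e^{-cL})$ of a $(2L+1)$-sparse vector.

For locations separated by $\Delta$, the energy of $\sum_\ell d_\ell\va_{\tau_\ell}$ on any $n_0$ consecutive samples is at least $(n_0-1-1/\Delta)\sum_\ell|d_\ell|^2$ \cite{moitra}. On the central three quarters, this is at least $\frac n5\sum_\ell|d_\ell|^2$. In particular $\sum_\ell|d_{k,\ell}|\le\sqrt{5r\mu}\le n$. With $\bar r=r(2L+1)$ and $\nu=10\mu$, we obtain $\bar r$-sparse vectors $\vx_k^\circ$ such that
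\begin{align}\label{eq:taper}
\|3\bm\Phi\vx_k-\vx_k^\circ\|_\infty\le n^{-12},\qquad\|\vx_k^\circ\|_n\ge1,\qquad\|\vx_k^\circ\|_\infty^2\le\nu .
\end{align}
From now on, replace $\vy$ by $3\bm\Phi\vy$. This replaces $\vx_k$ by $3\bm\Phi\vx_k$ and leaves independent noise of variance at most $9\sigma^2$. With high probability, $\|\vy\|_\infty^2\le Y:=C\mu\Lambda\log n$.

\subsubsection{Sample splitting}
Assign each index $j$ independently and uniformly to one of $2T+2$ batches, where $T=\lceil C\log n\rceil$. Put $n'=n/(2T+2)$. For a batch $\Omega$, let $\langle\vv,\vv'\rangle_\Omega=\frac1{n'}\sum_{j\in\Omega}\overline{\vv[j]}\vv'[j]$.

A random set of Fourier rows with expected size $n'\ge C\bar r\log^5n$ has restricted isometry constant of order $4\bar r$ at most $0.01$, with probability at least $1-n^{-20}$ \cite{rv}. We fix a partition for which every batch has this property. Then
\begin{align}\label{eq:rip}
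|\langle\vv,\vv'\rangle_\Omega-\langle\vv,\vv'\rangle_n|\le0.01\|\vv\|_n\|\vv'\|_n\quad\text{for all $2\bar r$-sparse }\vv,\vv' .
\end{align}
In particular $|\Omega|\le2n'$. Given the partition, the batches are independent.

Let $\hat\mX_k=\hat\vh_k\hat\vx_k^\T$ be estimates computed from earlier batches, with $\bar r$-sparse $\hat\vx_k$. Set
\begin{align*}
\bm\Delta_k=\vh_k\vx_k^{\circ\T}-\hat\mX_k,\qquad
\rho_j=\vy[j]-\sum_k\vb_{k,j}^\HH\hat\mX_k\ve_j,\qquad
\calE^2=\sum_k\|\bm\Delta_k\|_n^2+\sigma^2 .
\end{align*}
Take a unit vector $\vu\in\C^s$ and a vector $\vv$ with $\|\vv\|_\infty\le1$, both independent of the batch $\Omega$. With high probability,
\begin{align}\label{eq:conc}
\Big|\frac1{n'}\sum_{j\in\Omega}\overline{\vv[j]}\,\vu^\HH(\rho_j\vb_{k,j}-\bm\Delta_k\ve_j)\Big|\le\beta\calE,\qquad\beta:=\frac{C\log n}{\sqrt{n'}}.
\end{align}
Indeed, $\E[\rho_j\vb_{k,j}]$ is within $n^{-12}$ of $\bm\Delta_k\ve_j$ by \eqref{eq:taper}. Each $\rho_j\vu^\HH\vb_{k,j}$ is a product of Gaussians, with subexponential norm at most $C(\E|\rho_j|^2)^{1/2}$. Applying \eqref{eq:rip} to the rows of the $\bm\Delta_k$ gives $\sum_{j\in\Omega}\E|\rho_j|^2\le Cn'\calE^2$. Bernstein's inequality now proves \eqref{eq:conc}, since $\sigma\ge n^{-10}$.

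Put $\beta_1=2\beta(\sqrt{\nu s}+\sqrt{2\bar r})$ and $\varepsilon=\max_k\|\bm\Delta_k\|_n/\|\vx_k^\circ\|_n$. Then $\calE\le\sqrt{K\nu}\,\varepsilon+\sigma$, and the first condition on $n$ gives
\begin{align}\label{eq:beta}
\beta_1^2\le\frac{C\mu(s+r)\log^4n}{n},\qquad\beta_1(\sqrt{K\nu}+\sigma)\le0.01 .
\end{align}

\subsubsection{Initialization}
Fix $k$ and drop it from the notation. We use the first batch, with all $\hat\mX_k=0$, to find $\hat\vh$ with $\sin\angle(\hat\vh,\vh)\le0.02$.

Let $\mM\in\C^{s\times n}$ have columns
\begin{align*}
\mM_\omega=\frac1{n'}\sum_{j\in\Omega}\overline{\vf_\omega[j]}\,\vy[j]\,\vb_j ,
\end{align*}
and put $\mN=(\mI-\vh\vh^\HH)\mM$. Let $S^\circ$ be a set of $\bar r$ frequencies containing those of $\vx^\circ$. By \eqref{eq:rip}--\eqref{eq:beta}, $\|\vh^\HH\mM_{S^\circ}\|_2\ge0.9$.

The components of the $\vb_j$ orthogonal to $\vh$ are independent of $\vy$. So, given $\vy$ and a set $S$ of size $\bar r$, the matrix $\mN_S$ is a standard Gaussian matrix times a fixed matrix. By \eqref{eq:rip}, that fixed matrix has rank at most $\bar r$ and squared norm at most $2Y/n'$. The usual bound on Gaussian matrix norms and a union bound over $S$ give
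\begin{align*}
\max_{|S|=\bar r}\|\mN_S\|^2\le\frac{CY(s+\bar r\log n)}{n'}\le10^{-4}.
\end{align*}
The top left singular vector $\hat\vh$ of $\mM_S$ satisfies $\sin\angle(\hat\vh,\vh)\le\|\mN_S\|/\|\mM_S\|$. Any $S$ with $\|\mM_S\|\ge1/2$ is therefore good enough. There are three cases.

(a) If time is unrestricted, maximize $\|\mM_S\|$ over all $S$ of size $\bar r$. The maximum is at least $0.9$.

(b) If $n\ge C\mu^2\Lambda r\sqrt s\log^7n$, let $S$ index the $\bar r$ longest columns of $\mM$. Given $\vy$, every $\mN_\omega$ is an isotropic Gaussian vector in $\vh^\perp$, with the same variance $\sum_{j\in\Omega}|\vy[j]|^2/n'^2\le2Y/n'$. So all $\|\mN_\omega\|_2^2$ are within $CY\sqrt s\log n/n'$ of a common value. Since $\|\mM_\omega\|_2^2=|\vh^\HH\mM_\omega|^2+\|\mN_\omega\|_2^2$,
\begin{align*}
\|\mM_S\|^2\ge\|\vh^\HH\mM_S\|_2^2\ge\|\vh^\HH\mM_{S^\circ}\|_2^2-\frac{C\bar rY\sqrt s\log n}{n'}\ge\frac14 .
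\end{align*}

(c) If $n\ge C\mu^2\Lambda^2s\log^7n$, take instead the top eigenvector of
\begin{align*}
\bm Q=\frac1{n'}\sum_{j\in\Omega}\min\{|\vy[j]|^2,Y\}\,(\vb_j\vb_j^\HH-\mI).
\end{align*}
Without the truncation, its mean is $\|3\bm\Phi\vx\|_\Omega^2\,\vh\vh^\HH$, and the coefficient is at least $0.9$. The truncation changes the mean by $O(1/n)$ in norm. For a fixed unit vector, each term of the quadratic form has subexponential norm at most $CY$. Bernstein's inequality on a net of the sphere gives $\|\bm Q-\E\bm Q\|\le CY\sqrt{(s+\log n)/n'}\le10^{-3}$. The Davis--Kahan theorem completes this case.

\subsubsection{Refinement}
We use two updates. Each is applied to all users on a fresh batch.

\emph{Signal update.} Given $\hat\mX$ and a new unit vector $\hat\vh_+$, compute
\begin{align*}
\alpha_\omega=\big\langle\vf_\omega,(\hat\vh_+^\HH\hat\mX)^\T\big\rangle_n+\frac1{n'}\sum_{j\in\Omega}\overline{\vf_\omega[j]}\,\rho_j\,\hat\vh_+^\HH\vb_j .
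\end{align*}
Let $\hat\vx_+$ be the sum of the $\bar r$ largest terms $\alpha_\omega\vf_\omega$. By \eqref{eq:rip} and \eqref{eq:conc}, on any set of $2\bar r$ frequencies, $(\alpha_\omega)$ is within $0.01\|\bm\Delta\|_n+\sqrt{2\bar r}\beta\calE$ of the coefficient vector of $(\hat\vh_+^\HH\vh)\vx^\circ$. Thresholding at most doubles this error on the union of the two supports. So the new estimates $\hat\vh_{k,+}\hat\vx_{k,+}^\T$ satisfy
\begin{align}\label{eq:xstep}
\varepsilon_+\le\max_k\sin\angle(\hat\vh_{k,+},\vh_k)+0.02\,\varepsilon+2\sqrt{2\bar r}\,\beta\calE .
\end{align}
Applied to the initial vectors with $\hat\mX_k=0$, this gives $\varepsilon_+\le0.1$.

\emph{Point spread function update.} Suppose that $\varepsilon\le0.1$. Let $\tilde\vx$ be $\hat\vx$ with each entry projected onto the disc of radius $\sqrt\nu$. Let $\hat\vh_+$ be the normalization of
\begin{align*}
\frac1{n'}\sum_{j\in\Omega}\overline{\tilde\vx[j]}\,(\hat\mX\ve_j+\rho_j\vb_j).
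\end{align*}
By \eqref{eq:conc} for each coordinate, this vector is within $\sqrt{\nu s}\,\beta\calE$ of $\langle\tilde\vx,\vx^\circ\rangle_\Omega\,\vh$.

Put $\vx^\star=(\hat\vh^\HH\vh)\vx^\circ$. From
\begin{align*}
\|\bm\Delta\|_n^2=(1-|\hat\vh^\HH\vh|^2)\|\vx^\circ\|_n^2+\|\hat\vx-\vx^\star\|_n^2
\end{align*}
we get $|\hat\vh^\HH\vh|\ge0.99$. The entries of $\vx^\star$ lie in the disc, so
\begin{align*}
\|\tilde\vx-\vx^\star\|_\Omega\le\|\hat\vx-\vx^\star\|_\Omega\le0.11\|\vx^\circ\|_n .
\end{align*}
Hence $|\langle\tilde\vx,\vx^\circ\rangle_\Omega|\ge1/2$, and $\sin\angle(\hat\vh_+,\vh)\le2\sqrt{\nu s}\,\beta\calE$.

One round consists of this update followed by a signal update, both using the same $\hat\mX_k$. By \eqref{eq:xstep} and \eqref{eq:beta},
\begin{align*}
\varepsilon_+\le0.02\,\varepsilon+\beta_1\calE\le\varepsilon/2+\beta_1\sigma\le0.1 .
\end{align*}
After $T$ rounds, $\varepsilon\le3\beta_1\sigma$. Divide the final $\hat\vx_k$ by $3$. Then \eqref{eq:taper} and \eqref{eq:beta} give the second inequality in \eqref{eq:rate}. The first follows by projecting onto $\hat\vh_k^\perp$. Every step except (a) runs in polynomial time. \qed

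\section{Conclusion}
Assuming the partite hypergraph planted clique conjecture, efficient simultaneous blind demixing and super-resolution at a fixed SNR has sample complexity $K(s+r)+\min\{K^2s,Kr\sqrt s\}$, up to a factor $n^{o(1)}$. The product $Ksr$ in earlier guarantees can thus be reduced, but in general not to the number of unknowns. For noiseless data, we proved the same barrier for all programs \eqref{eq:convex} with a tractable norm. Our results do not exclude a noiseless algorithm outside this class, but they show that any such algorithm working polynomially below the barrier must break down under polynomially small relative noise.

\begin{thebibliography}{99}
\bibitem{chi} Y. Chi, ``Guaranteed blind sparse spikes deconvolution via lifting and convex optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2016.
\bibitem{yang} D. Yang, G. Tang, and M. B. Wakin, ``Super-resolution of complex exponentials from modulations with unknown waveforms,'' \emph{IEEE Trans. Inf. Theory}, 2016.
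\bibitem{vhl} J. Chen, W. Gao, S. Mao, and K. Wei, ``Vectorized Hankel lift: A convex approach for blind super-resolution of point sources,'' \emph{IEEE Trans. Inf. Theory}, 2022.
\bibitem{vargas} E. Vargas, K. V. Mishra, R. Jacome, B. M. Sadler, and H. Arguello, ``Dual-blind deconvolution for overlaid radar-communications systems,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2023.
\bibitem{daei} S. Daei, S. Razavikia, M. Skoglund, G. Fodor, and C. Fischione, ``Timely and painless breakups: Off-the-grid blind message recovery and users' demixing,'' \emph{IEEE Trans. Inf. Theory}, 2025.
\bibitem{wang} H. Wang, J. Chen, H. Fan, Y. Zhao, and L. Yu, ``Simultaneous blind demixing and super-resolution via vectorized Hankel lift,'' arXiv:2401.11805, 2024.
\bibitem{chen} J. Chen, ``Fast and provable simultaneous blind super-resolution and demixing for point source signals: Scaled gradient descent without regularization,'' arXiv:2407.09900, 2024.
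\bibitem{xiang} Z. Xiang et al., ``Riemannian gradient descent method to joint blind super-resolution and demixing in ISAC,'' arXiv:2410.08607, 2024.
\bibitem{flinth} A. Flinth, ``Sparse blind deconvolution and demixing through $\ell_{1,2}$-minimization,'' arXiv:1609.06357, 2016.
\bibitem{jks} P. Jung, F. Krahmer, and D. St\"oger, ``Blind demixing and deconvolution at near-optimal rate,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{lee} K. Lee, Y. Li, M. Junge, and Y. Bresler, ``Blind recovery of sparse signals from subsampled convolution,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{oymak} S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, ``Simultaneously structured models with application to sparse and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{br} Q. Berthet and P. Rigollet, ``Complexity theoretic lower bounds for sparse principal component detection,'' in \emph{Proc. COLT}, 2013.
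\bibitem{mawu} Z. Ma and Y. Wu, ``Computational barriers in minimax submatrix detection,'' \emph{Ann. Statist.}, 2015.
\bibitem{bbh} M. Brennan, G. Bresler, and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{Proc. COLT}, 2018.
\bibitem{zhangxia} A. Zhang and D. Xia, ``Tensor SVD: Statistical and computational limits,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{bb} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' in \emph{Proc. COLT}, 2020.
\bibitem{tseng} C.-C. Tseng and C. L. Liu, ``Complementary sets of sequences,'' \emph{IEEE Trans. Inf. Theory}, 1972.
\bibitem{vaid} P. P. Vaidyanathan, \emph{Multirate Systems and Filter Banks}. Prentice Hall, 1993.
\bibitem{perry} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, ``Optimality and sub-optimality of PCA I: Spiked random matrix models,'' \emph{Ann. Statist.}, 2018.
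\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{jl} I. M. Johnstone and A. Y. Lu, ``On consistency and sparsity for principal components analysis in high dimensions,'' \emph{J. Amer. Statist. Assoc.}, 2009.
\bibitem{njs} P. Netrapalli, P. Jain, and S. Sanghavi, ``Phase retrieval using alternating minimization,'' in \emph{Proc. NIPS}, 2013.
\bibitem{moitra} A. Moitra, ``Super-resolution, extremal functions and the condition number of Vandermonde matrices,'' in \emph{Proc. STOC}, 2015.
\bibitem{rv} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, 2008.
\end{thebibliography}

\end{document}
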